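# Optimal Approximation Guarantees for Real-World Learning Tasks: Network Size Matches Metric Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durvasula (2022) gave conditions on a data-generating process $L=T(X,R)$ under which every derived learning task $x\mapsto \mathrm E[f(L)\mid X=x]$, with $f$ bounded and measurable, is continuous and therefore approximable by neural networks. We determine how large these networks must be. Suppose that $T$ and the density of $R$ are semialgebraic, or more generally subanalytic, and that the derived tasks are continuous. We prove that the ReLU network size needed for uniform approximation equals the metric entropy of the class of tasks, up to logarithmic factors in size and accuracy. Least squares over these networks attains the minimax sample complexity in the same sense. Under Durvasula's conditions, with bounded output, the size is $\tilde O(\varepsilon^{-2})$ in every dimension, and the exponent $2$ is best possible. The main tool is a sparse approximation theorem for arbitrary zonotopes in the uniform norm: every point is close to a median of combinations of few generators, where the number of generators is governed by the entropy alone.

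## 1 Introduction

Universal Approximation Theorems say that a continuous function on a compact set is close to some neural network. Durvasula (2022) asked why the functions met in practice should be continuous. In his model, a deterministic map $T$, such as a matching algorithm, acts on an input $X$ and independent noise $R$ to produce an outcome $L$. The learner wants the conditional mean of a statistic $f(L)$. Simple conditions on the process make this mean continuous for *every* bounded measurable $f$.

Continuity gives no bound on the size of the network. The natural benchmark for that size is the *metric entropy* $H(\varepsilon)$ of the class of tasks: the number of bits needed to specify a task to accuracy $\varepsilon$ when the decoder has unlimited computing power. A network is one such specification, so it cannot be much smaller than $H(\varepsilon)$. It may have to be far larger, since it must also carry out the decoding. Networks are known to meet this benchmark on a number of classical function spaces, through constructions adapted to each space. For the tasks derived from a general algorithm, no good basis is known, and usually $H(\varepsilon)$ is not known either.

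We show that networks meet the benchmark for all such processes at once. We call a process *tame* if $T$ and the density of $R$ are subanalytic. This allows $T$ to be any program with a bounded number of arithmetic operations and comparisons. For every tame process whose tasks are continuous, Theorem 1 states that, up to logarithms,
$$\text{network size}\approx H(\varepsilon),\qquad \text{sample complexity}\approx H(\varepsilon)/\varepsilon^2 .$$
No smoothness or computability is required of $f$.

Two examples show what controls these quantities. Let $\operatorname{frac}$ denote the coordinatewise fractional part, and put
$$L_1=\operatorname{frac}(X+R),\qquad L_2=\operatorname{frac}(X+U^{10}).$$
In the first, $X\in[0,1]^n$ and $R$ is uniform on the centered Euclidean ball of radius $1/(6\sqrt n)$. In the second, $X\in[0,1]$ and $U$ is uniform on $[0,1]$. Tasks derived from $L_1$ need size only $\tilde O(\varepsilon^{-2})$, whatever the dimension $n$. For the one-dimensional process $L_2$, the optimal exponent is $10$. The difference is that $L_2$ reveals much more about its input. We make this precise in Section 6.

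Section 2 states the main theorem, and Section 3 discusses earlier work. Section 4 reduces a tame process to a finite problem. Section 5 solves that problem and proves the main theorem. Section 6 computes rates and applies them to stable matching.

## 2 Preliminaries

Let $K=[0,1]^n$ with the maximum norm. A *data-generating process* is a family of probability measures $(P_x)_{x\in K}$ on a measurable space $\Theta$. When $L=T(X,R)$ with $R$ independent of $X$, we take $P_x$ to be the law of $T_x(R):=T(x,R)$. The class of *derived tasks* is
$$\mathcal F=\Big\{x\mapsto \int f\,dP_x \;:\; f:\Theta\to[-1,1]\text{ measurable}\Big\}.$$
For a signed measure we write $\|\nu\|=\sup_{|f|\le1}\int f\,d\nu$.

**Definition (Tame process).** A process $L=T(X,R)$ is *tame* if $R\in\mathbb R^k$ has a density $\rho$, and both $\rho$ and $T:K\times\mathbb R^k\to\mathbb R^d$ are globally subanalytic.

A map is globally subanalytic (from now on, *subanalytic*) if its graph has a first-order definition using real constants, $+$, $\times$, $<$, and analytic functions restricted to compact boxes. Such maps may be discontinuous. They include sorting, deferred acceptance, and the solution of linear programs or bounded integer programs of a fixed size, with lexicographic tie-breaking. Uniform, piecewise polynomial and truncated Gaussian densities are subanalytic.

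A *network* is a directed acyclic graph with inputs $x_1,\dots,x_n,1$. Each other node computes a weighted sum of its predecessors, or the ReLU of such a sum. The weights lie in $\{\pm\frac12,\pm1,\pm2\}$, and the *size* is the number of edges. Restricting the weights strengthens our upper bounds and makes size comparable to bit length. An *$\varepsilon$-net* of a set is always a subset of that set. If a set has an $\varepsilon$-net of cardinality $N$, then each of its subsets has a $2\varepsilon$-net of cardinality at most $N$.

**Definition (Complexity of a process).**

- $H(\varepsilon)$ is $1$ plus the logarithm of the least cardinality of an $\varepsilon$-net of $\mathcal F$ in the uniform norm.
- $W(\varepsilon)$ is the least $s$ such that every $g\in\mathcal F$ is uniformly within $\varepsilon$ of a network of size at most $s$.
- $m(\varepsilon)$ is the least number of i.i.d. samples $(X,Y)$ from which some estimator achieves $\mathrm E\|\hat g-g\|_{L^2(\mu)}^2\le\varepsilon^2$, where $g(x)=\int f\,dP_x$. The guarantee must hold for every law $\mu$ of $X$, every $|f|\le 1$, and all labels $Y\in[-1,1]$ with $\mathrm E[Y\mid X,L]=f(L)$. The estimator may know the process.

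Constants $C,c$ may change from line to line. They may depend on the process, including its dimensions, unless they are called absolute. They never depend on $f$ or $\varepsilon$. The notation $\tilde O$ hides such constants and constant powers of logarithms. We write $\ell=\log(1/\varepsilon)$.

**Theorem 1.** *Consider a tame process whose derived tasks are continuous, or more generally any tractable process in the sense of Section 4. There is a constant $C$ such that, for all sufficiently small $\varepsilon$, we have $H(\varepsilon)\le\varepsilon^{-C}$ and*
$$\ell^{-C}H(2\varepsilon)\;\le\; W(\varepsilon)\;\le\;\ell^{C}H\Big(\frac{\varepsilon}{C\ell}\Big),\tag{1}$$
$$\ell^{-C}H(C\varepsilon)\;\le\;\varepsilon^2\,m(\varepsilon)\;\le\;\ell^{C}H\Big(\frac{\varepsilon}{C\ell}\Big).\tag{2}$$
*The upper bound in (1) is attained with depth at most $\ell^C$. The upper bound in (2) is attained by least squares over networks.*

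In particular, for every $\gamma\ge0$,
$$H(\varepsilon)=\tilde O(\varepsilon^{-\gamma})\iff W(\varepsilon)=\tilde O(\varepsilon^{-\gamma})\iff m(\varepsilon)=\tilde O(\varepsilon^{-2-\gamma}).$$
Continuity is necessary for uniform approximation by networks. The theorem therefore covers every tame process for which $W$ is finite at all accuracies.

## 3 Related Work

Sharp approximation or estimation rates are known for Sobolev, Besov, compositional and Barron-type classes (Yarotsky, 2017; Suzuki, 2019; Schmidt-Hieber, 2020; Siegel and Xu, 2024). Bölcskei et al. (2019) and Elbrächter et al. (2021) show that networks attain the entropy exponent for classes that are optimally represented by suitable dictionaries, such as affine or Gabor systems. Mao and Xu (2026) discuss why bits are the appropriate unit of comparison. Theorem 1 needs neither a dictionary known to be optimal nor knowledge of the exponent.

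Another line of work assumes that the target itself is computed by a small circuit or is tame (Poggio and Fraser, 2024; Kratsios et al., 2026; Kinn and Petersen, 2026). Our targets generally have neither property, because $f$ is arbitrary.

The closest predecessor of our sparse approximation theorem is due to Li and Siegel (2024). They bound the error of the orthogonal greedy algorithm in a Hilbert space by the entropy numbers of the symmetric convex hull of the dictionary. We work in the uniform norm and use only the entropy of a zonotope. In this setting sparse linear combinations alone do not suffice, as we show after Theorem 5. Classical zonotope sparsification (Bourgain, Lindenstrauss and Milman, 1989) counts generators in terms of dimension, which here can be far larger than the entropy. Siegel (2023) uses zonoid methods to obtain optimal uniform rates for shallow networks.

Our proof uses several known devices. The weights in Proposition 4 are a regularized form of the change of density of Lewis (1978), related to ridge leverage scores (Bach, 2017). The sampling step is Maurey's (Pisier, 1981). The passage from small samples to all inputs follows the sample compression arguments of Moran and Yehudayoff (2016) and Hanneke, Kontorovich and Sadigurschi (2019). Those arguments give short descriptions for general classes, but do not by themselves give a small circuit that decodes them. The tame geometry rests on Cluckers and Miller (2011, 2013).

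## 4 A Discretization for Data-Generating Processes

Some hypothesis beyond regularity is needed for (1). Let $L=\mathbf 1\{U<g(X)\}$, where $U$ is uniform on $[0,1]$ and $g:K\to[0,1]$ is Lipschitz. The tasks span a space of dimension at most two, so $H(\varepsilon)=O(\ell)$. Yet $g$ is itself a task, and it can be any Lipschitz function with this range. The following definition excludes such examples by asking that the *process* be easy to compute. Write $G_b=K\cap2^{-b}\mathbb Z^n$.

**Definition (Tractable process).** A process is *tractable* if there is a constant $C$ with the following properties.

- **(T1)** $\|P_x-P_y\|\le C\|x-y\|^{1/C}$ for all $x,y\in K$.
- **(T2)** For each integer $b\ge1$ there are a measurable partition $S_1,\dots,S_J$ of $\Theta$, with $J\le2^{Cb}$, and probability measures $\nu_j$, such that $\|P_x-\sum_jP_x(S_j)\nu_j\|\le2^{-b}$ for all $x$.
- **(T3)** For each of these sets $S_j$ and each $b'\ge b$, some Boolean circuit of size at most $(2b')^C$ computes $P_x(S_j)$ to within $2^{-b'}$ from $x\in G_{b'}$.

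For a tame process, these properties follow from continuity of the tasks.

**Theorem 2.** *A tame process whose derived tasks are continuous is tractable.*

**Sketch of Proof (see Appendix B for the full proof).** Continuity forces every $P_x$ to have a density on each cell of one fixed decomposition of the output space. The noise values at which $T_x$ is nearly degenerate have uniformly small probability, and tameness makes this probability polynomially small. The remaining noise produces densities of bounded variation, which histograms approximate well. Finally, the conditional distribution functions are built from subanalytic functions and their logarithms, so small circuits evaluate them. $\square$

We will build our approximants as Boolean circuits and convert them to networks at the end. The following lemma is proved in Appendix C.

**Lemma 3.** *Let $\Phi$ be a Boolean circuit of size $s$ that maps points of $G_b$ to fixed-point numbers with $p$ bits. Suppose that $|\Phi(y)-g(x)|\le\varepsilon$ whenever $x\in K$, $y\in G_b$ and $\|x-y\|\le2^{-b}$. Then a network of size $O(s+b^2+p^2)$ and depth $O(\operatorname{depth}\Phi+b^2+p)$ is uniformly within $\varepsilon$ of $g$.*

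## 5 Sparse Approximation and Optimality

By (T2), every task is close to the *zonotope*
$$Z=\Big\{\sum_{j=1}^Jf_jv_j:|f_j|\le1\Big\},\qquad v_j(x)=P_x(S_j).$$
Each generator $v_j$ is cheap to evaluate, but $J$ may be a large power of $1/\varepsilon$. We show that about $H$ generators are enough. The next two results hold for arbitrary zonotopes, and their constants are absolute. We begin with the Euclidean case.

**Proposition 4.** *Let $v_1,\dots,v_J$ be vectors in an $M$-dimensional Euclidean space. Suppose that their zonotope $Z$ lies in the unit ball and has an $\varepsilon$-net of cardinality at most $e^H$, where $H\ge1$. Let $\varepsilon\le t\le1$. Then every $z\in Z$ is within $3t$ of a combination $\sum_jc_jv_j$ with at most*
$$C\Big(H+\frac{M\varepsilon^2}{t^2}\Big)\log\frac{4J}{t}$$
*nonzero coefficients, and with $\sum_j|c_j|\le2(2J^2/t)^{3/2}$.*

**Proof.** Discard the generators of norm less than $t/J$. This moves $z$ by at most $t$. The remaining zonotope, still called $Z$, has a $2\varepsilon$-net of cardinality at most $e^H$. We may assume that some generator remains.

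*Choice of weights.* For a strictly positive probability vector $q$, put $\Sigma_q=\sum_jv_jv_j^{\top}/q_j$. The function $\log\det(t^2I+\Sigma_q)$ tends to infinity at the boundary of the simplex, so it has an interior minimizer $q$. Write $\Sigma=\Sigma_q$ and $B=(t^2I+\Sigma)^{-1/2}$. The partial derivatives $-\|Bv_j\|^2/q_j^2$ are all equal at the minimizer. Hence, for some $D>0$,
$$\|Bv_j\|=\sqrt D\,q_j\quad\text{for all }j,\qquad D=\sum_j\frac{\|Bv_j\|^2}{q_j}=\operatorname{tr}(B^2\Sigma)\le J.\tag{3}$$

Let $V$ be the matrix with columns $v_j/\sqrt{q_j}$, so that $VV^\top=\Sigma$. The image of the unit ball under $V$ is the ellipsoid
$$\mathcal E=\Big\{\sum_ja_jv_j:\sum_jq_ja_j^2\le1\Big\}\supseteq Z.$$
We have $\|BV\|\le1$ and $\|B\|\le1/t$. In particular $BZ$ lies in the unit ball $\mathbb B$. Every vector $w$ satisfies $w=V(V^\top B)Bw+t(tB)Bw$, and so
$$w\in\|Bw\|\,(\mathcal E+t\mathbb B).\tag{4}$$

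*Entropy bounds $D$.* Let $\zeta$ be a standard Gaussian vector. Since $Z$ is a zonotope, (3) gives the Gaussian width of $BZ$ exactly:
$$\mathrm E\max_{y\in Z}\langle\zeta,By\rangle=\sum_j\mathrm E|\langle\zeta,Bv_j\rangle|=\sqrt{2D/\pi}.$$
Now write each $y\in Z$ as a net point plus a vector of norm at most $2\varepsilon$. The net points contribute at most $\sqrt{2H}$ to the expectation, because $BZ\subseteq\mathbb B$. The remainders contribute at most $2\varepsilon\,\mathrm E\|B\zeta\|\le2\varepsilon\sqrt M/t$. Therefore
$$D\le13\,(H+M\varepsilon^2/t^2).\tag{5}$$

*The weights are not too small.* Let $\lambda$ be the top eigenvalue of $\Sigma$, with unit eigenvector $u$. By (3),
$$|\langle v_j,u\rangle|\le\|Bv_j\|\,\|B^{-1}u\|\le q_j\sqrt{J(\lambda+1)}.$$
Also $\sum_j|\langle v_j,u\rangle|\le1$, because $Z\subseteq\mathbb B$. Thus $\lambda=\sum_j\langle v_j,u\rangle^2/q_j\le\sqrt{J(\lambda+1)}$, which gives $\lambda\le J+1$. It follows that $\mathcal E\subseteq2J\,\mathbb B$ and
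$$q_j=\frac{\|Bv_j\|}{\sqrt D}\ge\frac{t/J}{\sqrt{J(J+2)}}\ge\frac t{2J^2}.$$

*Sampling.* Let $y=\sum_ja_jv_j$ with $\sum_jq_ja_j^2\le1$. Draw $j$ from $q$ and put $Y=a_jv_j/q_j$. Then $\mathrm EY=y$, and $\mathrm E\|BY\|^2\le D$ by (3). The average $\bar Y$ of $\lceil4D\rceil$ independent copies therefore satisfies $\|B(y-\bar Y)\|\le\frac12$ for some outcome. By (4),
$$y=\bar Y+\tfrac12y'+e,\qquad y'\in\mathcal E,\quad\|e\|\le t/2.$$
The absolute values of the coefficients of $\bar Y$ sum to at most $\max_jq_j^{-3/2}$.

Start from $z$, apply this step to each successive $y'$, and stop after $r=\lceil\log_2(2J/t)\rceil$ steps. The vector $\sum_{i=0}^{r-1}2^{-i}\bar Y_i$ uses at most $r\lceil4D\rceil$ generators. It is within $t+2^{-r}\cdot2J\le2t$ of $z$. Adding the error from the discarded generators and using (5) proves the proposition. $\square$

The term $M\varepsilon^2/t^2$ makes this bound useless on a fine grid. On a sample slightly larger than $H$, however, it gives a fit that is sparse enough to generalize. This lets us remove the dependence on dimension and pass to the uniform norm at the same time.

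**Theorem 5 (Sparse approximation in zonotopes).** *Let $\mathcal X$ be a finite set, and let $v_1,\dots,v_J:\mathcal X\to\mathbb R$ satisfy $\sum_j|v_j(x)|\le1$ for all $x$. Suppose that their zonotope $Z$ has an $\varepsilon$-net of cardinality at most $e^H$ in the uniform norm, where $H\ge1$ and $0<\varepsilon<1$. Put $\ell_0=\log(4|\mathcal X|J/\varepsilon)$. Then for every $z\in Z$ there are functions $h_1,\dots,h_r$, with $r\le C\ell_0$ odd, such that*
$$\max_{x\in\mathcal X}\big|z(x)-\operatorname{median}(h_1(x),\dots,h_r(x))\big|\le C\varepsilon\ell_0.$$
*Each $h_i$ is a linear combination of at most $CH\ell_0$ generators, with fixed-point coefficients of at most $C\ell_0$ bits.*

**Proof.** Let $A\ge1$ be an absolute constant, chosen below, and set
$$t=A\varepsilon\ell_0,\qquad M=\lceil A^2H\ell_0^2\rceil.$$
If $t>1$, the zero function suffices. Assume that $t\le1$, and note that $M\varepsilon^2/t^2\le2H$.

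Take any $x_1,\dots,x_M\in\mathcal X$. Apply Proposition 4 to the vectors $(v_j(x_i))_{i\le M}$, with the root-mean-square norm on $\mathbb R^M$. Round the coefficients toward zero to multiples of $2^{-\lceil\log_2(1/\varepsilon)\rceil}$, which changes the function by at most $\varepsilon$ everywhere. We obtain a combination $h$ with root-mean-square error at most $4t$ on the sample. It has at most $C_0H\ell_0$ terms and coefficients of at most $C_0\ell_0$ bits, where $C_0$ *does not depend on $A$*.

Let $\mathcal H$ be the set of all combinations obeying these two bounds. Then $\log|\mathcal H|\le C_1H\ell_0^2$, with $C_1$ also independent of $A$. Say that $h$ *fails* at $x$ if $|h(x)-z(x)|>16t$. By Markov's inequality, every sample of size $M$ admits some $h\in\mathcal H$ that fails on at most $1/16$ of it.

Choose $A^2>32C_1$. Let $\mu$ be any probability measure on $\mathcal X$, and draw the sample from $\mu$. By Hoeffding's inequality, with probability at least $1-|\mathcal H|e^{-M/32}>0$, no $h\in\mathcal H$ has a failure probability that exceeds its empirical failure rate by more than $1/8$. Hence, for every $\mu$, some $h\in\mathcal H$ fails with $\mu$-probability at most $1/4$.

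The minimax theorem now gives a distribution on $\mathcal H$ under which the failure probability is at most $1/4$ at *each* $x$. Draw $h_1,\dots,h_r$ independently from it, where $r$ is the least odd integer above $8\log|\mathcal X|$. At a given $x$, at least half of them fail with probability at most $e^{-r/8}<1/|\mathcal X|$. So for some outcome a strict majority succeeds at every $x$. The median is then within $16t$ of $z$ everywhere. $\square$

The median cannot be omitted. Take $\mathcal X=\{1,\dots,J\}$ and $v_j=\frac1{2J}+\varepsilon\mathbf 1_{\{j\}}$, with $\varepsilon\le\frac12$. The entropy of $Z$ at scale $3\varepsilon$ is $O(\log(1/\varepsilon))$, regardless of $J$. Suppose that $\sum_jc_jv_j$ has fewer than $J$ terms and is within $1/8$ of the constant function $\sum_jv_j$. Evaluating at an unused index gives $\sum_jc_j\ge3J/4$. Comparing that value with the value at $j$ gives $\varepsilon|c_j|\le1/4$. The combination therefore has at least $3\varepsilon J$ terms.

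**Proof of Theorem 1.** By Theorem 2, we may assume that the process is tractable. Using (T1), choose $b=O(\ell)$ so that $2^{-b}\le\varepsilon/8$ and every task varies by at most $\varepsilon/2$ over distance $2^{-b}$. Take the partition from (T2), and let $Z\subseteq\mathcal F$ be the zonotope of the functions $v_j(x)=P_x(S_j)$. The task $g$ derived from $f$ is within $\varepsilon/8$ of
$$z=\sum_j\Big(\int f\,d\nu_j\Big)v_j\in Z.$$
Rounding these coefficients shows that $H(\varepsilon)\le1+J\log(C/\varepsilon)\le\varepsilon^{-C}$.

*Upper bound in (1).* Put $\varepsilon_0=\varepsilon/(A\ell)$. The restriction of $Z$ to $G_b$ has a $2\varepsilon_0$-net of cardinality at most $e^{H(\varepsilon_0)}$. Apply Theorem 5 with $\mathcal X=G_b$. Here $\ell_0=O(\ell+\log A)$, so the error is at most $\varepsilon/8$ once $A$ is a large enough constant. The resulting median involves $O(H(\varepsilon_0)\ell^2)$ terms in total, with coefficients of $O(\ell)$ bits.

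Evaluate the generators that occur by (T3), with $b'=O(\ell)$ large enough that each combination is computed to within $\varepsilon/8$. Add the terms along binary trees and take the median. This gives a Boolean circuit of size $\ell^CH(\varepsilon_0)$ and depth $\ell^C$ that is within $\varepsilon/2$ of $g$ on $G_b$. Lemma 3 turns it into the required network.

*Lower bound in (1).* Networks of size at most $s$ compute at most $\exp(Cs\log(2s))$ functions. Hence $H(2\varepsilon)\le CW(\varepsilon)\log(2W(\varepsilon))$. The upper bound shows that the logarithm is $O(\ell)$.

*Upper bound in (2).* Let $\mathcal N$ consist of the networks of size at most $W(\varepsilon/2)$, clipped to $[-1,1]$. The oracle inequality for least squares over a finite class (Györfi et al., 2002, Theorem 7.1) gives, with $m$ samples,
$$\mathrm E\|\hat g-g\|_{L^2(\mu)}^2\le2\min_{h\in\mathcal N}\|h-g\|^2_{L^2(\mu)}+\frac{C(1+\log|\mathcal N|)}m.$$
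This is at most $\varepsilon^2$ when $m\ge C\ell\,W(\varepsilon/2)/\varepsilon^2$.

*Lower bound in (2).* Let $\operatorname{fat}(\varepsilon)$ be the largest $N$ for which there are points $x_1,\dots,x_N$ with
$$\{(g(x_1),\dots,g(x_N)):g\in\mathcal F\}\supseteq[-\varepsilon,\varepsilon]^N.\tag{6}$$
This is the usual fat-shattering dimension. Indeed, if functions $g_\sigma$ shatter the points with margin $\varepsilon$, then $\sigma_i(g_\sigma-g_{-\sigma})(x_i)/2\ge\varepsilon$ for all $i$. The compact convex set on the left of (6) then has support function at least $\varepsilon\|\cdot\|_1$, which gives (6). Also $\operatorname{fat}(\varepsilon)\ge1$, since $\mathcal F$ contains the constants in $[-1,1]$.

Alon et al. (1997) proved that the restriction of such a class to $I$ points has a uniform $C\varepsilon$-net of log-cardinality at most $C\operatorname{fat}(\varepsilon)\log^2(2I/\varepsilon)$. Applying this on $G_b$ and using the choice of $b$, we get
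$$H(C\varepsilon)\le C\ell^2\operatorname{fat}(\varepsilon).\tag{7}$$

Let $\mu$ be uniform on $N=\operatorname{fat}(\varepsilon)$ points satisfying (6). Use labels $Y\in\{-1,1\}$ and tasks with $g(x_i)=\varepsilon\sigma_i$, for $\sigma\in\{-1,1\}^N$. Changing one sign changes the law of $m$ samples by at most $Cm\varepsilon^2/N$ in relative entropy. By Assouad's lemma, every estimator has risk at least $c\varepsilon^2$ for some $\sigma$ if $m\le cN/\varepsilon^2$. Thus $m(c'\varepsilon)\ge c\operatorname{fat}(\varepsilon)/\varepsilon^2$, and (7) completes the proof. $\square$

Allowing arbitrary real weights gains only logarithmic factors at polylogarithmic depth. Networks with $s$ edges and depth $\Delta$ have VC dimension $O(s\Delta\log s)$ (Bartlett et al., 2019). If they approximate $\mathcal F$ to within $\varepsilon$, they shatter $\operatorname{fat}(2\varepsilon)$ points, and (7) applies.

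## 6 Applications

We now relate the optimal rate to how much the outcome reveals about the input. Define
$$\Lambda(N)=\sup\Big\{\sum_{i=1}^NP_{x_i}(S_i):x_i\in K,\ S_1,\dots,S_N\subseteq\Theta\text{ disjoint and measurable}\Big\}.$$
Then $\Lambda(N)/N$ is the best probability of identifying one of $N$ equally likely inputs from a single observation of $L$. For fixed inputs, the logarithm of the largest such sum is the maximal leakage of Issa, Wagner and Kamath (2020).

**Theorem 6.** *For a tractable process and any $\gamma\ge2$,*
$$W(\varepsilon)=\tilde O(\varepsilon^{-\gamma})\iff\Lambda(N)/N=\tilde O(N^{-1/\gamma}).$$

**Proof.** By Theorem 1, we may replace $W$ with $H$. Fix $x_1,\dots,x_N$, and let $p_i$ be the density of $P_{x_i}$ with respect to $\nu=\sum_iP_{x_i}$. For independent standard Gaussians $\zeta_i$,
$$Q:=\int\Big(\sum_ip_i^2\Big)^{1/2}d\nu=\sqrt{\pi/2}\;\mathrm E\sup_{g\in\mathcal F}\sum_i\zeta_ig(x_i).$$
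Moreover, $\Lambda(N)$ is the supremum of $\int\max_ip_i\,d\nu$ over all choices of inputs.

Suppose that $H(\varepsilon)=\tilde O(\varepsilon^{-\gamma})$. Dudley's entropy bound, truncated at $\delta=N^{-1/\gamma}$, gives
$$\int\max_ip_i\,d\nu\le Q\le C\Big(\delta N+\sqrt N\int_\delta^1\sqrt{H(u)}\,du\Big)=\tilde O(N^{1-1/\gamma}).$$

Conversely, suppose that $\Lambda(N)=\tilde O(N^{1-1/\gamma})$. Let $p_{(r)}(\theta)$ be the $r$th largest of the numbers $p_i(\theta)$. A list of $\lceil N/r\rceil$ independent uniform indices hits one of the $r$ largest with probability at least $1/2$. Hence $\int p_{(r)}\,d\nu\le2\Lambda(\lceil N/r\rceil)$. Grouping the order statistics into dyadic blocks gives
$$Q\le\sum_{r=1,2,4,\dots\le N}\sqrt r\int p_{(r)}\,d\nu=\tilde O\Big(\sum_{r=1,2,4,\dots\le N}\sqrt r\,(N/r)^{1-1/\gamma}\Big)=\tilde O(N^{1-1/\gamma}),$$
where the last step uses $\gamma\ge2$. If the points satisfy (6), then $Q\ge\varepsilon N$. Therefore $\operatorname{fat}(\varepsilon)=\tilde O(\varepsilon^{-\gamma})$, and (7) gives the same bound for $H$. $\square$

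If one noise density is at most a constant multiple of another, the same is true of the corresponding functions $\Lambda$. Among tractable processes with the same map $T$ and comparable noise densities, an optimal exponent greater than $2$ is therefore determined by $T$ alone.

Durvasula calls $L=T(X,R)$ *discrete-regular* if $\Pr[T_x(R)\ne T_{x_0}(R)]\to0$ as $x\to x_0$, for every $x_0$. He calls it *continuous-regular* if $T_x(R)\to T_{x_0}(R)$ in probability and the measures $P_x$ have uniformly bounded Lebesgue densities. Under either condition we obtain an exponent that does not depend on the dimension.

**Corollary 7.** *Let a tame process be discrete-regular, or continuous-regular with $T$ bounded. Then*
$$W(\varepsilon)=\tilde O(\varepsilon^{-2}),\qquad m(\varepsilon)=\tilde O(\varepsilon^{-4}).$$
*In the discrete-regular case, these bounds remain true when $\rho$ is replaced by any measurable density $\rho'\le A\rho$, with constants depending on $A$. The learner need not know $\rho'$.*

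**Proof.** By Theorems 1, 2 and 6, it suffices to show that the tasks are continuous and that $\Lambda$ is bounded. Continuity is Durvasula's main theorem, and we include a direct argument.

In the continuous-regular case, Lusin's theorem gives a continuous $f'$ with $|f'|\le1$ that agrees with $f$ outside a set of arbitrarily small volume. Its task is continuous, by convergence in probability. That task is uniformly close to the task of $f$, because the densities are bounded. The density bound times the volume of a box containing the range of $T$ bounds $\Lambda$.

In the discrete-regular case, $|g(x)-g(x_0)|\le2\Pr[T_x(R)\ne T_{x_0}(R)]$, so the tasks are continuous. Let $\mathcal V(r)$ be the set of values that $T(\cdot,r)$ takes on a subset of $K$ with nonempty interior. These sets are countable and form a subanalytic family, so $|\mathcal V(r)|\le C$. Every other value is taken on a null set.

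Fix $x_0$, and let $X'$ be uniform on a small neighborhood of $x_0$ in $K$, independently of $R$. On the event $T_{x_0}(R)\notin\mathcal V(R)$, we have $T_{X'}(R)\ne T_{x_0}(R)$ almost surely. Shrinking the neighborhood shows that this event is null. Consequently, for disjoint sets $S_i$,
$$\sum_i\mathbf 1\{T_{x_i}(R)\in S_i\}\le|\mathcal V(R)|\le C\quad\text{almost surely}.$$
Taking expectations bounds $\Lambda$.

For the last assertion, note that the process $(R,T(X,R))$ is also tame and discrete-regular. The task of $f$ under $\rho'$ is $A$ times the task that this process derives from $(r,\theta)\mapsto f(\theta)\rho'(r)/(A\rho(r))$, with $0/0=0$. The approximation bound follows, and the least squares argument above applies unchanged. $\square$

**The examples of Section 1.** The process $L_1$ is tame, bounded and continuous-regular, so Corollary 7 applies. The next proposition, proved in Appendix D, shows that neither exponent in the corollary can be lowered uniformly in the dimension.

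**Proposition 8.** *For $L_1$ we have $H(\varepsilon)\ge c\,\varepsilon^{-2n/(n+1)}$.*

The process $L_2$ is tame, and its tasks are continuous because translation is continuous in $L^1$. The density of $U^{10}$ is decreasing, so $P_x(S)\le|S|^{1/10}$, where $|S|$ denotes Lebesgue measure. By concavity, $\Lambda(N)\le N^{9/10}$. Equality holds for $x_i=(i-1)/N$ and $S_i=[x_i,x_i+1/N)$. By Theorem 6, $W(\varepsilon)=\tilde O(\varepsilon^{-\gamma})$ exactly when $\gamma\ge10$.

**Stable matching.** Consider a balanced two-sided market of fixed size, with feature vectors in $K$. Agent $i$ ranks the other side by a score $\pi(w_i,\cdot)$, where $\pi$ is a polynomial and $\pi(w,\cdot)$ is nonconstant for almost every $w$. Ties are broken by index. Let $X$ be the features of one agent, and let $L$ be the features of that agent's partner under deferred acceptance. The noise $R$ consists of the other agents' features and all the parameters $w_i$. We assume that $R$ is independent of $X$ and has a bounded density with bounded support.

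The map $T$ is semialgebraic. For each $x_0$ and almost every $r$, no agent is indifferent between $x_0$ and a rival, so $T(\cdot,r)$ is constant near $x_0$. As in Durvasula's analysis of this example, the process is therefore discrete-regular. Apply Corollary 7 with $\rho$ uniform on a box containing the support of $R$. The conditional mean of every bounded statistic of the match is uniformly approximated by a network of size $\tilde O(\varepsilon^{-2})$, whatever the number of features.

## 7 Conclusion

For a tame process, continuity of the derived tasks already implies that neural networks approximate and learn them at the best possible rates, up to logarithms. The freedom to choose $f$ arbitrarily is what makes the proof work. It makes the class of tasks a limit of zonotopes, and for zonotopes a short description can be turned into a short computation.

We see three open directions. First, the constants and the powers of the logarithm in Theorem 1 depend on the process. Theorem 5 has absolute constants, so explicit forms of (T1)–(T3) would give explicit dependence on dimension and market size. Second, our theorem concerns the uniform norm and worst-case input distributions. We do not know whether it has an analogue in $L^2(\mu)$ for a fixed $\mu$. Third, we use exact least squares, and we do not know whether gradient-based training reaches these rates.

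## Appendix A. Two Lemmas on Constructible Functions

We use the standard properties of subanalytic sets (van den Dries and Miller, 1996): $C^1$ cell decomposition, definable choice, and uniform bounds in families on the number of connected components and of intervals of monotonicity.

A function is *constructible* if it is a finite sum of finite products of subanalytic functions and logarithms of positive subanalytic functions. We need three published facts.

**(F1) Integration** (Comte, Lion and Rolin; see Cluckers and Miller, 2011, Theorem 1.3). If $\varphi(y,r)$ is subanalytic and is integrable in $r$ for every $y$, then $\int\varphi(y,r)\,dr$ is constructible.

**(F2) Rectilinearization** (Cluckers and Miller, 2013, Theorem 1.5, without parameters). Given finitely many subanalytic functions on a subanalytic set, the set is a finite union of images of charts with domains $\Omega=\Omega'\times(0,1)^a$, where $\Omega'$ is bounded. In coordinates $(z,w)\in\Omega$, each of the functions has the form $c\,w^rU(z,w)$. Here $c\in\mathbb R$, $r\in\mathbb Z^a$, and $U$ is positive and analytic near $\overline\Omega$.

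**(F3) Terms** (Lion and Rolin; see Cluckers and Miller, 2011, Theorem 2.4, applied to the graph). A *term* is a finite composition of constants, addition, multiplication, rational powers (extended by zero to nonpositive arguments), and restricted analytic functions (analytic near $[-1,1]^j$ and set to zero outside that cube). Every subanalytic function is given by terms on finitely many pieces, which are defined by sign conditions on terms.

Results close to the next lemma appear in Buggenhout, Stout and Vandebrouck (2026) and in Li, Yang and Zhou (2026, Appendix A). The latter also argue by rectilinearization. We prove the form that we need.

**Lemma 9.** *Let $u(y,t)$ be bounded and constructible on a subanalytic subset of $\mathbb R^p\times(0,1)$. If $u(y,t)\to0$ as $t\to0$, uniformly in $y$, then $|u(y,t)|\le Ct^\kappa$ for some $\kappa>0$.*

**Proof.** Apply (F2) to $t$ and to the subanalytic functions from which $u$ is built. In each chart,
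$$t=w^rU(z,w),\qquad u=(w_1\cdots w_a)^{-N}\sum_\beta A_\beta(z,w)(\log w)^\beta,$$
where the sum is finite, $N\ge0$, and each $A_\beta$ is analytic near $\overline\Omega$. Since $t$ is bounded, all $r_i\ge0$.

Fix $i$, and fix all variables except $w_i$. Taylor expansion of the $A_\beta$ expands $u$ in the functions $w_i^s(\log w_i)^j$. As $w_i\to0$, the function $u$ stays bounded, and it tends to zero if $r_i>0$. So the coefficient of $w_i^s(\log w_i)^j$ vanishes when $s<0$. It also vanishes when $s=0$ and either $j>0$ or $r_i>0$.

Up to a monomial factor, this coefficient is a polynomial in the other logarithms. Its coefficients are Taylor coefficients of those $A_\beta$ with $\beta_i=j$. Monomials in the logarithms are linearly independent over the functions analytic on a closed cube, as one sees by comparing expansions in one variable at a time. Hence $A_\beta(z,\cdot)$ vanishes to order at least $N+e_i$ on $\{w_i=0\}$, where $e_i=1$ if $\beta_i>0$ or $r_i>0$, and $e_i=0$ otherwise.

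The derivatives of $A_\beta$ are bounded on $\overline\Omega$, so Taylor's formula gives $|A_\beta|\le C\prod_iw_i^{N+e_i}$. Therefore $|u|\le C\prod_{i:r_i>0}w_i^{1/2}\le Ct^\kappa$ for small enough $\kappa>0$. There are finitely many charts, so the lemma follows. $\square$

**Lemma 10.** *A continuous constructible function $F$ on $[0,1]^p$ is Hölder continuous. For each $b\ge1$, a Boolean circuit of size at most $(2b)^C$ computes $F$ to within $2^{-b}$ on the grid of mesh $2^{-b}$.*

**Proof.** For the first claim, apply Lemma 9 to $F(y)-F(y')$ on the set $\{\|y-y'\|\le t\}$.

By (F3), a fixed straight-line program computes $F$ from the operations in (F3) and logarithms. The choice of piece is made with zeroth powers, which are indicators of positivity. Call the following quantities *test values*: the arguments of powers and logarithms, and $1\pm s$ for each argument $s$ of a restricted analytic function. They are all subanalytic functions of the input. For $0<h<1/2$, call an input *$h$-good* if each test value is zero or has absolute value in $[h,1/h]$. The volume of the remaining inputs tends to zero with $h$. By (F1) and Lemma 9, it is at most $Ch^\kappa$.

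On an $h$-good input, all intermediate values are at most $h^{-C}$ in absolute value. An approximation to within $h/4$ determines whether a test value is negative, zero or positive. Once these signs are known, each operation amplifies errors by a factor of at most $h^{-C}$. So fixed-point arithmetic with $O(\log(1/h))$ bits computes $F$ to within $h$.

Each operation has a circuit of size polynomial in $\log(1/h)$. This is standard for arithmetic, rational powers and logarithms. For a restricted analytic function, we hard-wire a truncated Chebyshev expansion of degree $O(\log(1/h))$.

It remains to handle grid points that are not good. By Hölder continuity, choose $\tau=2^{-O(b)}$ so that $F$ varies by at most $2^{-b-1}$ over distance $\tau$. Then choose $h=2^{-O(b)}$ so that $h\le2^{-b-1}$ and $Ch^\kappa\tau^{-p}\le1/4$. For a grid point $y$ and a uniform $u\in[0,1]^p$, the point $(1-\tau)y+\tau u$ is $h$-good with probability at least $3/4$. By Hoeffding's inequality and a union bound, there is a list of $O(b)$ vectors $u$ such that, for every grid point $y$, a strict majority of the resulting points are $h$-good. Hard-wire these vectors to the working precision, run the circuit at each resulting point, and output a median. $\square$

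## Appendix B. Proof of Theorem 2

**Step 1: Coordinates on the output space.** Partition $K\times\mathbb R^k$ into finitely many cells so that $T$ is $C^1$ and has constant rank on each open cell. The other cells are null. If the rank on an open cell $O$ is $e'$, then $T(O)$ has dimension $e'$. By the constant rank theorem, a set of zero $e'$-dimensional Hausdorff measure has null preimage in $O$.

Choose a $C^1$ cell decomposition of $\mathbb R^d$ compatible with all the sets $T(O)$. Let $S$ be a Borel subset of an $e$-dimensional output cell, with zero $e$-dimensional measure. If this cell meets $T(O)$, then it is contained in $T(O)$, so $e\le e'$. Hence $T^{-1}(S)$ is null, and $\int_KP_x(S)\,dx=0$. Since $x\mapsto P_x(S)$ is a task, it is continuous, and so $P_x(S)=0$ for *every* $x$.

There are finitely many output cells, and we treat each separately. Identify a cell with $(0,1)^e$ by a subanalytic $C^1$ diffeomorphism, and let $Q_x$ be the restriction of $P_x$ to it. We have shown that $Q_x$ is absolutely continuous. If $e=0$, the cell is a single point, which we use as one set of the partition, and only Step 4 is needed. Assume now that $e\ge1$.

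We claim that
$$\sup_xQ_x(S)\to0\quad\text{as }|S|\to0.\tag{8}$$
If not, there are sets $S_i$ with $|S_i|\le2^{-i}$ and $\sup_xQ_x(S_i)\ge c>0$. The continuous functions $x\mapsto Q_x(\bigcup_{j\ge i}S_j)$ decrease pointwise to zero. By Dini's theorem they converge uniformly, which is a contradiction.

**Step 2: Degenerate noise is rare.** Let $O_x$ be the open set of $r$ near which $T_x$ takes values in the cell and is $C^1$. It differs from the preimage of the cell by a null set. For $r\in O_x$, let $\Delta(x,r)$ be the largest absolute value of an $e\times e$ minor of $DT_x(r)$, computed in the cell's coordinates. Set $\Delta=0$ if $k<e$. For $0<h<1$, call $r\in O_x$ *bad* if
$$\Delta(x,r)<h,\quad\text{or}\quad\|r\|_\infty>1/h,\quad\text{or}\quad\rho(r)>1/h,$$
and *good* otherwise. By (F1), the probability $u(x,h)$ that $R$ is bad is constructible.

We show that $u(x,h)\to0$ uniformly in $x$. The last two conditions do not involve $x$, and their probability tends to zero. For the first, fix $a>0$ and put
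$$E=\{r\in O_x:\Delta(x,r)<h,\ \|r\|_\infty\le a\}.$$
Definable choice gives a map $s:T_x(E)\to E$ with $T_x\circ s=\mathrm{id}$, subanalytic in all parameters. At almost every point of $T_x(E)$, the map $s$ is $C^1$ and $DT_x\cdot Ds$ is the identity. The Cauchy–Binet formula then gives
$$1\le h\sum_{|I|=e}|\det Ds_I|,$$
where $s_I$ consists of the coordinates of $s$ indexed by $I$.

Where its Jacobian is nonzero, $s_I$ has discrete fibers. Their cardinality is bounded uniformly in the parameters. The change of variables formula gives $\int|\det Ds_I|\le C(2a)^e$, and therefore $|T_x(E)|\le Ca^eh$. By (8), $\Pr[R\in E]\le Q_x(T_x(E))\to0$ uniformly in $x$. Letting $a\to\infty$ proves the claim. Lemma 9 now gives $u(x,h)\le Ch^\kappa$.

**Step 3: Histograms.** Let $\delta$ be a negative power of two, and let $\mathcal A_\delta$ replace a density by its averages on the dyadic cubes of side $\delta$. Split the good values of $r$ according to the first index set $I$ whose minor attains $\Delta$. Write $r=(r',r'')$, where $r'$ consists of the coordinates in $I$.

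Fix $x,h,I$ and $r''$. Push forward the measure $\rho(r',r'')\,dr'$, restricted to this good piece, under $T_x(\cdot,r'')$. The result has density
$$\omega(\theta)=\sum_{r'}\frac{\rho(r',r'')}{\Delta(x,r',r'')},$$
where the sum is over the preimages of $\theta$ in the piece. These preimages are isolated, so their number is uniformly bounded. Thus $\omega\le Ch^{-2}$, and $\omega$ is subanalytic in all variables.

On every line parallel to an axis, $\omega$ has a uniformly bounded number of intervals of monotonicity, and hence variation at most $Ch^{-2}$. Averaging in one coordinate therefore changes $\omega$ by at most $C\delta h^{-2}$ in $L^1$. The operator $\mathcal A_\delta$ is a composition of $e$ such averaging operators, each an $L^1$ contraction, so $\|\omega-\mathcal A_\delta\omega\|_1\le C\delta h^{-2}$.

Integrating over $\|r''\|_\infty\le1/h$, summing over $I$, and adding the bad part, we obtain
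$$\|Q_x-\mathcal A_\delta Q_x\|\le C\delta h^{-k-2}+Ch^\kappa.$$
With $h=\delta^{1/(k+3)}$, this is at most $C\delta^{\kappa'}$ for some $\kappa'>0$. Taking $\delta=2^{-O(b)}$ proves (T2). The sets $S_j$ are the dyadic cubes of all the output cells, and $\nu_j$ is uniform on $S_j$.

**Step 4: Evaluation.** Put $F(x,\theta)=Q_x(\{\theta':\theta'\le\theta\text{ coordinatewise}\})$ on $K\times[0,1]^e$. This function is constructible by (F1). It is continuous in $x$ by hypothesis and equicontinuous in $\theta$ by (8), so it is jointly continuous. Each $P_x(S_j)$ is a signed sum of $2^e$ values of $F$ at dyadic points. Lemma 10, applied with $O(b')$ bits, proves (T3).

Lemma 10 also gives a Hölder exponent $\alpha>0$ for $F$. Combining this with Step 3 and summing over the output cells,
$$\|P_x-P_y\|\le C\delta^{\kappa'}+C\delta^{-d}\|x-y\|^\alpha.$$
Choosing $\delta$ comparable to $\|x-y\|^{\alpha/(d+1)}$ proves (T1). $\square$

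## Appendix C. Proof of Lemma 3

We use bit extraction together with a median of shifted copies, in the manner of Lu et al. (2021). Choose an integer $r$ with $2^r\ge2n+1$. For $a=0,\dots,2n$, put
$$y^{(a)}=2^{-b}\lfloor2^bx+a2^{-r}\rfloor,$$
with the operations taken coordinatewise. Then $y^{(a)}\in G_b$ and $\|x-y^{(a)}\|\le2^{-b}$.

The function $\chi(v)=\mathrm{ReLU}(2^rv+1)-\mathrm{ReLU}(2^rv)$ equals $\mathbf 1\{v\ge0\}$ unless $v\in(-2^{-r},0)$. To extract the bits of $\lfloor u\rfloor$ for $u\in[0,2^{b+1})$, run through $i=b,\dots,0$. At each step, output $\chi(u-2^i)$ and subtract $2^i\chi(u-2^i)$ from $u$. This is correct unless the fractional part of $u$ lies in $(1-2^{-r},1)$. For each coordinate of $x$, this happens for at most one value of $a$. Hence at least $n+1$ of the $2n+1$ points $y^{(a)}$ are extracted correctly.

Feed each extracted bit string to a copy of $\Phi$, simulating NOT by $1-u$ and AND by $\mathrm{ReLU}(u+v-1)$. In two's complement, the value of the output is a linear function of its bits. Multiplication by $2^{\pm i}$ costs $i$ edges. A majority of the $2n+1$ values are within $\varepsilon$ of $g(x)$, and so their median is too. The median is computed by a fixed number of minima and maxima, each of which is a network of constant size. $\square$

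## Appendix D. Proof of Proposition 8

Regard $f$ and its task $g$ as functions on the torus $\mathbb R^n/\mathbb Z^n$. Their Fourier coefficients satisfy $\hat g(\xi)=\hat\rho(\xi)\hat f(\xi)$. Let
$$\Xi=\{\xi\in\mathbb Z^n:|\hat\rho(\xi)|\ge2\varepsilon\},\qquad N=|\Xi|.$$
Let $\Pi$ be the orthogonal projection onto the $N$-dimensional space of real trigonometric polynomials with frequencies in $\Xi$.

The map $g\mapsto\Pi f$ is well defined, and it is $1/(2\varepsilon)$-Lipschitz from the uniform norm to $L^2$. So the set $\{\Pi f:|f|\le1\}$, which lies in the unit ball of $L^2$, has a $\frac12$-net of cardinality at most $e^{H(\varepsilon)}$. A standard Gaussian element $\zeta$ of the range of $\Pi$ has variance $N$ at every point of the torus. Arguing as for (5),
$$\sqrt{2N/\pi}=\mathrm E\|\zeta\|_{L^1}=\mathrm E\sup_{|f|\le1}\langle\zeta,\Pi f\rangle\le\sqrt{2H(\varepsilon)}+\tfrac12\sqrt N.$$
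Hence $H(\varepsilon)\ge N/25$.

For the ball of radius $a=1/(6\sqrt n)$, the Bessel function asymptotics give
$$\hat\rho(\xi)=c_n|\xi|^{-(n+1)/2}\Big(\cos\big(2\pi a|\xi|-\tfrac{(n+1)\pi}4\big)+O(|\xi|^{-1})\Big),\qquad c_n>0,$$
where $|\xi|$ is the Euclidean norm. The cosine has absolute value at least $1/2$ on spherical shells of thickness $2\sqrt n$, which recur with period $3\sqrt n$. A unit cube has diameter $\sqrt n$, so each large shell contains a number of lattice points comparable to its volume. Summing over the shells of radius up to $c\,\varepsilon^{-2/(n+1)}$ gives $N\ge c\,\varepsilon^{-2n/(n+1)}$ for small $\varepsilon$. For the remaining $\varepsilon$, the bound follows from $H\ge1$. $\square$
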